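# The exact limit of extrapolation in nonparametric Berkson regression under bounded design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Berkson error moves the covariate beyond the range of the design, and may thereby reveal the regression function where no design points lie. We determine how accurate this extrapolation can be when all error distributions are admitted. The design is fixed and lies in a bounded interval $J$, and the regression function lies in a Sobolev ball of order $\beta\ge1$. The regression errors are independent and centred with bounded variances; their distributions are otherwise unknown and may differ. On an interval longer than $J$, no known Berkson error distribution permits a maximal mean integrated squared error of smaller order than $(\log n)^{-2\beta}$. We find the exact constant in this bound and approach it with explicit estimators and explicit error densities which depend on $n$. A fixed logistic error attains the optimal rate, whereas the rate under Cauchy error is $(\log\log n)^{-3}$. For regression errors with a known normal distribution, we prove a different, algebraic barrier.

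*AMS subject classifications:* 62G08, 62C20

*Keywords:* Berkson error; Deconvolution; Extrapolation; Entire functions; Sharp minimax constants

## 1. Introduction

In errors-in-variables regression, the recorded covariate differs from the one which acts on the response. The classical model treats the record as a noisy copy of the true covariate; see Fan and Truong [1]. In the model of Berkson [2], the true covariate scatters around the recorded value, and one observes

$$Y_j=g(X_j+\delta_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

We take the $X_j$ to be deterministic points of $J=[-a,a]$. All $\delta_j$ and $\varepsilon_j$ are independent, and the $\delta_j$ have a known distribution $\mu$, which may be any probability measure. As in Meister [3], all that is known about the regression errors is $E\varepsilon_j=0$ and $E\varepsilon_j^2\le C_\varepsilon$. In particular, their distributions may depend on $j$. We have $EY_j=p_g(X_j)$, where

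$$p_g(x)=\int g(x+u)\,\mu(du). \tag{2}$$

Delaigle et al. [4] estimate $g$ by deconvolving (2), using a design which covers the support of $p_g$. Carroll et al. [5] treat mixtures of Berkson and classical errors, and Schennach [6] replaces knowledge of $\mu$ by an instrument. Proksch et al. [7] construct confidence bands under ordinary smooth errors, for designs which exhaust the real line.

Meister [3] discovered that a bounded design suffices if $\mu$ is normal, because $p_g$ is then analytic. For a weighted class of smoothness $\beta$, he obtains the upper bound $(\log n/\log\log n)^{-\beta}$ and, for $\beta>2$, the lower bound $(\log n)^{-\beta}$ on every bounded interval. Extrapolation through noise in the covariate has since been taken up by Shen and Meinshausen [8]. They use the whole conditional distribution of the response in a model with monotone $g$ and without the $\varepsilon_j$.

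The result of [3] exposes a conflict. The smoothness of the normal density makes extrapolation possible, and it also makes deconvolution slow. Ordinary smooth errors, in the terminology of Fan [9], permit fast deconvolution, but the continuation argument is lost. Does some error distribution offer both advantages? If not, what is the best that any error distribution can achieve?

We answer both questions. Let $S$ be a bounded interval with $|S|>|J|$. Let $R_n(\mu)$ be the minimax mean integrated squared error (MISE) on $S$ over a Sobolev ball of order $\beta\ge1$ and squared radius $C_G$, with the best design in $J$. Our main result is

$$\inf_\mu R_n(\mu)=(1+o(1))\,C_G\left(\frac{2|S|}{\pi\log n}\,\log\cot\frac{\pi|J|}{4|S|}\right)^{2\beta}. \tag{3}$$

For each $n$, the infimum extends over all probability measures. Thus algebraic rates are impossible as soon as $S$ is longer than $J$, whether the error is smooth, rough, discrete or singular.

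The cotangent in (3) is known from the continuation of trigonometric polynomials from an arc. It occurs in the spectrum of the prolate matrix (Slepian [10]) and in Fourier extension (Adcock et al. [11]), and our estimator uses the mapped Chebyshev nodes which appear in [11]. Those results concern one specific operator, whereas (3) requires a bound for all convolution operators at once. Our lower bound starts from Landau's dimension count [12]. A determinant argument then converts dimension into well-distributed zeros of an entire function, which yields the exact constant.

Section 2 constructs the error density and the estimator. Section 3 states the two bounds which give (3). Section 4 treats logistic and Cauchy Berkson errors, as well as regression errors known to be normal. All proofs are in Section 5.

## 2. Methodology

Translating $S$ amounts to translating $\mu$ and $g$, so we take $S=[-b,b]$ with $b>a$. We write $f^{ft}(t)=\int e^{itx}f(x)\,dx$. The norms of $L_2(\mathbb R)$ and $L_2(I)$ are denoted by $\|\cdot\|$ and $\|\cdot\|_I$, and const stands for a generic positive constant. For $c>a$, put

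$$\kappa(c)=\frac{2c}{\pi}\log\cot\frac{\pi a}{4c}.$$

We seek an error density under which integrals of $p_g$ over $J$ reproduce Fourier coefficients of $g$ on a longer interval. Fix $c>b$, let $K$ be a large even integer, and put $\omega=K\pi/(2c)$ and $\theta_c=\pi a/(2c)$. With the Chebyshev polynomial $T_K$, define

$$q(z)=T_K\left(\frac{\sin(\pi z/(2c))}{\sin\theta_c}\right),\qquad \alpha(y)=\operatorname{arcosh}\frac{\cosh(\pi y/(2c))}{\sin\theta_c}.$$

In the strip $|\operatorname{Re}z|\le c$, the function $q$ has exactly $K$ zeros $x_1,\dots,x_K$. They are simple and lie in $J$. Moreover,

$$q(\pm c+iy)=\cosh(K\alpha(y)),\qquad K\alpha(y)\ge\omega|y|,\qquad K\alpha(0)=\kappa(c)\,\omega. \tag{4}$$

Hence

$$M(t)=\int\frac{e^{ty}}{\cosh(K\alpha(y))}\,dy,\qquad |t|<\omega,$$

is finite, even and increasing in $|t|$.

Integrate $e^{itz}/q(z)$ around the rectangle with corners $\pm c\pm iy$ and let $y\to\infty$. The horizontal sides do not contribute, since $|q|$ is of order $e^{\omega y}$ there. The residue theorem gives

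$$\sum_{l=1}^K\frac{e^{itx_l}}{q'(x_l)}=\frac i\pi\sin(ct)\,M(t),\qquad |t|<\omega. \tag{5}$$

For integers $|k|<K/2$, put $t_k=k\pi/c$ and

$$\psi_k(x)=\frac{2\pi(-1)^{k+1}}{M(0)}\sum_{l:\,x_l\le x}\frac{e^{it_k(x_l-x)}}{q'(x_l)},\qquad x\in J.$$

We integrate term by term. The contributions of the endpoint $a$ cancel because (5) vanishes at $t_k$. Thus, for $|t|<\omega$,

$$\int_J\psi_k(x)e^{itx}dx=\frac{M(t)}{M(0)}\,\frac{2(-1)^k\sin(ct)}{t-t_k}=\frac{M(t)}{M(0)}\int_{-c}^ce^{-it_kx}e^{itx}dx. \tag{6}$$

The characteristic function of the error should therefore be close to $M(0)/M(t)$.

Fix $0<\gamma<\gamma'<1$ and an even $C^\infty$-function $\chi_0$ with values in $[0,1]$, which equals one on $[-\gamma,\gamma]$ and vanishes outside $[-\gamma',\gamma']$. Put $\chi(t)=\chi_0(t/\omega)$, assume $\gamma\omega\ge1$, and define

$$f_1^{ft}(t)=\chi(t)\,\frac{M(0)}{M(t)},\qquad f_0^{ft}(t)=(1-|t|)_+\,e^{-|t|}.$$

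Then $f_1$ is a real, even Schwartz function with integral one. The function $f_0$ is the convolution of the Fejér and Cauchy densities, so $f_0(x)\ge\text{const}/(1+x^2)$. Hence there is a smallest $A_K\ge0$ with $f_1+A_Kf_0\ge0$. Our error density is

$$f_\delta=\frac{f_1+A_Kf_0}{1+A_K}. \tag{7}$$

Under this density, (6) and Fourier inversion show that

$$d_k:=\int_J\psi_kp_g=\int_{-c}^ce^{-it_kx}\tilde g(x)\,dx,\qquad\text{where }\ \tilde g^{ft}=g^{ft}f_\delta^{ft}M/M(0). \tag{8}$$

Given a partition of $J$ into intervals $J_1,\dots,J_n$ with $X_j\in\overline{J_j}$, we define the real-valued linear estimator

$$\hat g(x)=\frac1{2c}\sum_{|k|<K/2}\chi(t_k)\,\hat d_k\,e^{it_kx},\qquad \hat d_k=\sum_{j=1}^nY_j\int_{J_j}\psi_k. \tag{9}$$

## 3. Asymptotics

Fix $\beta\ge1$ and $C_G,C_\varepsilon>0$. Let $\mathcal G$ consist of all continuous real functions $g\in L_2(\mathbb R)$ with

$$\frac1{2\pi}\int(1+t^2)^\beta|g^{ft}(t)|^2dt\le C_G.$$

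The $L_1$-norms of the $g^{ft}$, and hence the functions $g$, are uniformly bounded. We put

$$R_n(\mu)=\inf_{X_1,\dots,X_n\in J}\ \inf_{\hat g}\ \sup_{g,\varepsilon}\ E\|\hat g-g\|_S^2,$$

where the supremum extends over $g\in\mathcal G$ and all admissible distributions of the $\varepsilon_j$. Our upper bounds on $R_n$ hold for every design of the following kind.

**Condition D.** The intervals $J_1,\dots,J_n$ have lengths at most $\text{const}\cdot\log n/n$.

**Lemma 1.** *Under Condition D, uniformly in $\mu$, $g\in\mathcal G$ and $\psi\in L_2(J)$,*

$$E\Big|\sum_{j=1}^nY_j\int_{J_j}\psi-\int_J\psi p_g\Big|^2\le\text{const}\cdot\|\psi\|_J^2\,\frac{\log n}{n}.$$

The next lemma shows that the correction which makes (7) nonnegative is negligible.

**Lemma 2.** *As $K\to\infty$, we have $A_K=O(K^{-r})$ for every $r>0$. The $L_1$-distance between (7) and the $N(0,1/(K\alpha''(0)))$-density tends to zero.*

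**Theorem 1.** *Assume Condition D. Let $K$ be the largest even integer with $\omega\le\gamma\log n/(2\kappa(c))$, and let the $\delta_j$ have the density (7). Then the estimator (9) satisfies*

$$\limsup_{n\to\infty}\ (\log n)^{2\beta}\sup_{g,\varepsilon}E\|\hat g-g\|_S^2\le C_G\big(2\kappa(c)/\gamma^2\big)^{2\beta}.$$

Neither the density nor the estimator depends on $\beta$, $C_G$ or $C_\varepsilon$. By Lemma 2, the density is close to a normal density whose variance is of order $1/\log n$.

The converse rests on an uncertainty principle. Whatever $\mu$ is, some band-limited function is concentrated on $S$ and almost invisible from $J$.

**Proposition 1.** *Let $0<\rho<\min\{1,\kappa(b)\}$. There is an $\omega_0$, depending only on $a,b,\rho$, with the following property. For every $\omega\ge\omega_0$ and every probability measure $\mu$, there is a real function $g$ such that $g^{ft}$ vanishes outside $[-\omega,\omega]$ and*

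$$\|g\|=1,\qquad \|g\|_S^2\ge1-\rho,\qquad \sup_{x\in J}|p_g(x)|\le e^{-(\kappa(b)-\rho)\omega}.$$

**Theorem 2.** *For every $b>a$,*

$$\liminf_{n\to\infty}\ (\log n)^{2\beta}\inf_\mu R_n(\mu)\ge C_G\big(2\kappa(b)\big)^{2\beta}.$$

Letting $c\downarrow b$ and $\gamma\uparrow1$ in Theorem 1, we obtain (3). To first order, the optimal procedure recovers $\log n/\log\cot^2(\pi a/(4b))$ Fourier coefficients. If $S$ is twice as long as $J$, each further coefficient thus costs a factor $3+2\sqrt2$ in sample size.

Both theorems also hold for binary responses with $P(Y_j=1\mid\delta_j)=1/2+g(X_j+\delta_j)$, where $g\in\mathcal G$ and $|g|\le1/2$. This is verified after the proof of Theorem 2.

## 4. Specific error distributions

The densities in Theorem 1 depend on $n$ and $S$. We do not claim that a fixed distribution attains the constant in (3). The rate, however, is attained by a familiar distribution on all intervals simultaneously.

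**Theorem 3.** *Let $s>0$.*

*(a) If $\mu$ is logistic, with $\mu^{ft}(t)=st/\sinh(st)$, then $R_n(\mu)\asymp(\log n)^{-2\beta}$ for every $b>a$.*

*(b) If $\mu$ is Cauchy, with $\mu^{ft}(t)=e^{-s|t|}$, then $R_n(\mu)\asymp(\log\log n)^{-3}$ for every $b>0$, including $b\le a$.*

The exponent in (a) is twice the one found in [3] for a normal error of fixed variance. The two characteristic functions in Theorem 3 have the same exponential decay. Under bounded design, therefore, this decay no longer determines the rate.

Theorem 2 uses the fact that the distributions of the $\varepsilon_j$ are unknown and may vary with $j$. If they are known, higher moments of the responses become informative. Let $R_n^0(\mu)$ be the minimax risk when all $\varepsilon_j$ are known to be $N(0,C_\varepsilon)$.

**Theorem 4.** *(a) If $b>k^2a$ for an integer $k\ge1$, then, for all large $n$,*

$$\inf_\mu R_n^0(\mu)\ge\text{const}\cdot n^{-1/(2k+1)}/\log n.$$

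*(b) If $a<b\le2a$, $\mu\{-a\}=1/3$ and $\mu\{a\}=2/3$, then $R_n^0(\mu)=O(n^{-2\beta/(6\beta+3)})$.*

So the logarithmic barrier fails in this smaller model, but another universal barrier remains. For $a<b\le2a$, the supremum of the attainable exponents over all $\mu$ and $\beta$ is exactly $1/3$. This supremum tends to zero as $b/a\to\infty$. Its exact value for $b>2a$ is left open.

## 5. Proofs

**Proof of Lemma 1.** The variances of the $Y_j$ are uniformly bounded. By the Cauchy–Schwarz inequality, the variance of the sum is at most $\text{const}\cdot\|\psi\|_J^2\max_j|J_j|$. Since $\|p_g'\|^2\le C_G$, we have $|p_g(x)-p_g(X_j)|^2\le C_G|J_j|$ on $J_j$. The squared bias therefore obeys the same bound. ■

**Proof of Lemma 2.** We have

$$\alpha'(y)=\frac{\pi}{2c}\,\frac{\sinh(\pi y/(2c))}{\big(\sinh^2(\pi y/(2c))+\cos^2\theta_c\big)^{1/2}}.$$

Thus $\alpha$ is even, smooth, convex and Lipschitz, with $\alpha''(0)>0$. Integration over $[0,1/K]$ and (4) give

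$$M(0)\ge\text{const}\cdot K^{-1}e^{-\kappa(c)\omega}. \tag{10}$$

Choose $y_0$ with $(1-\gamma')y_0>\kappa(c)$. For $|t|\le\gamma'\omega$ and $j\le4$, (4) and (10) yield

$$|M^{(j)}(t)|\le y_0^jM(t)+4\int_{y_0}^\infty y^je^{-(1-\gamma')\omega y}dy\le\text{const}\cdot M(t). \tag{11}$$

Hence $f_1^{ft}$ and its first four derivatives are bounded uniformly in $K$. Their supports have length $O(K)$, so

$$|f_1(x)|\le\text{const}\cdot K/(1+x^2)^2. \tag{12}$$

We bound the negative part of $f_1$ by Laplace's method. Fix an integer $r\ge2$, and put $\sigma^2=1/(K\alpha''(0))$ and $\ell=\log K$. Below, $P$ denotes an even real polynomial which may change from line to line and may depend on $K$. Its degree and coefficients are bounded uniformly in $K$.

Taylor's formula gives, uniformly for $|z|\le\ell^2$,

$$\exp\big(-K(\alpha(\sigma z)-\alpha(0))\big)=e^{-z^2/2}\big(1+K^{-1}P(z)+O(K^{-r})\big).$$

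For $|z|>\ell^2$ and large $K$, convexity bounds the left side by $e^{-\ell^2|z|/3}$. Also, $1/\cosh(K\alpha)=2e^{-K\alpha}(1+O(e^{-2K\alpha(0)}))$ uniformly. Substitute $y=\sigma z$ in $M(v/\sigma)$, where $|v|\le\ell$. The range $|z|>\ell^2$ makes a relative contribution smaller than every power of $1/K$, both in the exact integral and in its approximation. Therefore

$$M(v/\sigma)=2\sqrt{2\pi}\,\sigma e^{-K\alpha(0)}e^{v^2/2}\big(1+K^{-1}P(v)+O(K^{-r})\big).$$

Since $\ell/\sigma<\gamma\omega$ for large $K$, taking reciprocals gives

$$f_1^{ft}(v/\sigma)=e^{-v^2/2}\big(1+K^{-1}P(v)+O(K^{-r})\big),\qquad|v|\le\ell.$$

On the rest of its support, $0\le f_1^{ft}\le2e^{-\ell^2/2}$ by the monotonicity of $M$. With the standard normal density $\phi$, Fourier inversion now shows that, uniformly in $x$,

$$f_1(x)=\sigma^{-1}\phi(x/\sigma)\big(1+K^{-1}P(x/\sigma)\big)+O(K^{1/2-r}). \tag{13}$$

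For large $K$, the first term is positive if $|x|\le\sigma\ell$ and is $O(K^{-r})$ otherwise. Hence $\max\{-f_1,0\}\le\text{const}\cdot K^{1/2-r}$. The geometric mean of this bound and (12) is $\text{const}\cdot K^{3/4-r/2}/(1+x^2)$. Thus $A_K=O(K^{3/4-r/2})$, and $r$ is arbitrary. The second assertion follows from (13) and Scheffé's lemma, applied to $\sigma f_\delta(\sigma\,\cdot)$. ■

**Proof of Theorem 1.** Define $g^*$ by (9) with $d_k$ in place of $\hat d_k$. At the zeros of $T_K$ we have $|T_K'|\ge K$. Hence $|q'(x_l)|\ge K(\pi/(2c))\cot\theta_c$, and (10) gives

$$\sup_J|\psi_k|\le\text{const}\cdot Ke^{\kappa(c)\omega}.$$

By Parseval's identity on $[-c,c]$ and Lemma 1,

$$E\|\hat g-g^*\|_S^2\le\text{const}\cdot K^3e^{2\kappa(c)\omega}\frac{\log n}{n}=O(n^{\gamma-1}\log^4n). \tag{14}$$

Let $\Phi^{ft}=\chi$. By (11), $M(t)/M(0)$ is bounded on $[-1,1]$, uniformly in $K$. It follows from (7) and (8) that $\tilde g$ is uniformly bounded and that $\|\tilde g-\Phi*g\|\le\text{const}\cdot A_K$.

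By (8), $g^*$ is the convolution of $\Phi$ with the $2c$-periodic continuation of $\tilde g|_{[-c,c)}$. Since $\Phi$ is a Schwartz function rescaled by $\omega$, we obtain, for every $r$,

$$\sup_S|g^*-\Phi*\tilde g|\le\text{const}\cdot\int_{|x|\ge c-b}|\Phi(x)|\,dx=O(K^{-r}).$$

Finally, $\|\Phi*\Phi*g-g\|^2\le C_G(\gamma\omega)^{-2\beta}$. Lemma 2 therefore yields

$$\|g^*-g\|_S\le C_G^{1/2}(\gamma\omega)^{-\beta}+O(K^{-r})$$

for every $r$, uniformly on $\mathcal G$. Combine this with (14) and $\omega\sim\gamma\log n/(2\kappa(c))$. ■

Proposition 1 needs two auxiliary results. The first is a form of Jensen's inequality for analytic functions, and the second is Landau's argument [12].

**Lemma 3.** *Let $F$ be entire with $|F(z)|\le Ae^{\nu|\operatorname{Im}z|}$. If $F$ vanishes at distinct points $s_1,\dots,s_m\in(-B,B)\setminus\{0\}$, then*

$$|F(0)|\le A\exp\Big(\nu B-\sum_{j=1}^m\operatorname{arcosh}(B/|s_j|)\Big).$$

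**Proof.** For $|\zeta|<1$, put $z(\zeta)=2B\zeta/(1+\zeta^2)$ and $u(\zeta)=B(1-\zeta^2)/(1+\zeta^2)$. Then

$$|\operatorname{Im}z|=\frac{2B(1-|\zeta|^2)|\operatorname{Im}\zeta|}{|1+\zeta^2|^2}\le\frac{B(1-|\zeta|^4)}{|1+\zeta^2|^2}=\operatorname{Re}u.$$

So $F(z(\zeta))e^{-\nu u(\zeta)}$ is bounded by $A$ in the unit disc. It has distinct zeros $\zeta_j$ with $|\zeta_j|=\exp(-\operatorname{arcosh}(B/|s_j|))$. By Jensen's formula, its modulus at the origin is at most $A\prod_j|\zeta_j|$. ■

We use this lemma together with the identity

$$\int_0^1\operatorname{arcosh}\frac1{x\sin\theta}\,dx=\log\cot\frac\theta2+\frac{\theta}{\sin\theta},\qquad 0<\theta<\frac\pi2. \tag{15}$$

It holds because $x\operatorname{arcosh}(B/x)+B\arcsin(x/B)$ is an antiderivative of $\operatorname{arcosh}(B/x)$.

**Lemma 4.** *Let $\eta,\eta'\in(0,1)$, and let $\Delta$ be large in terms of $b,\eta,\eta'$. For every interval $I$ of length $\Delta$, there is a space of dimension $\lceil(1-\eta)b\Delta/\pi\rceil$ whose elements $w$ satisfy $w^{ft}=0$ outside $I$ and $\|w\|_{\mathbb R\setminus S}\le\eta'\|w\|$. If $I$ is symmetric, the space may be chosen with a real basis.*

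**Proof.** Let $\Pi_I$ be the projection onto the functions whose Fourier transforms vanish outside $I$. The eigenvalues $\lambda_j$ of $\Pi_I1_S\Pi_I$ lie in $[0,1]$ and satisfy

$$\sum_j\lambda_j=\frac{b\Delta}{\pi},\qquad \sum_j\lambda_j^2=\int_S\int_S\frac{\sin^2(\Delta(x-y)/2)}{\pi^2(x-y)^2}\,dx\,dy=\frac{b\Delta}\pi+o(\Delta).$$

Thus $\sum_j\lambda_j(1-\lambda_j)=o(\Delta)$, so the eigenvalues below $1-\eta'^2$ have sum $o(\Delta)$. At least $b\Delta/\pi-o(\Delta)$ eigenvalues remain, and we take the span of the required number of their eigenfunctions. For symmetric $I$, the operator is real. ■

**Proof of Proposition 1.** Put $\kappa=\kappa(b)$, $\theta=\pi a/(2b)$ and

$$\kappa_L=\Big(1-\frac1L\Big)\frac{2b}{\pi L}\sum_{l=3}^L\operatorname{arcosh}\frac{L}{l\sin\theta}-\frac a{\sin\theta}.$$

By (15), $\kappa_L\to\kappa$. Fix an integer $L\ge4$ with $\kappa_L>\kappa-\rho/2$ and $16/L^2\le\rho$. Put

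$$\eta=1/L,\qquad\Delta=\omega/L,\qquad\tau=e^{-(\kappa-\rho/2)\omega}.$$

All requirements below that $\omega$ be large depend only on $a,b,\rho$. We work with complex functions until the last step.

*Step 1: two subspaces.* Split $[-\omega,\omega]$ into the $2L$ intervals $\pm[(l-1)\Delta,l\Delta]$, $l=1,\dots,L$, and call $l$ their level. For each interval, Lemma 4 with $\eta'=\eta/\sqrt{2L}$ provides $d=\lceil(1-\eta)b\Delta/\pi\rceil$ orthonormal functions. Together they form an orthonormal system $w_1,\dots,w_N$ with $N=2Ld$. We number it by decreasing level and write $I_j$ for the interval belonging to $w_j$. By the Cauchy–Schwarz inequality, the span $W$ of this system satisfies

$$\|w\|_{\mathbb R\setminus S}\le\eta\|w\|,\qquad w\in W. \tag{16}$$

Let $\mathcal B$ be the space of all $L_2$-functions whose Fourier transforms vanish outside $[-\omega,\omega]$. The operator $U:\mathcal B\to L_2(J)$, $Uv=p_v|_J$, is Hilbert–Schmidt. Its adjoint is given by $(U^*u)^{ft}=\mu^{ft}u^{ft}$ on $[-\omega,\omega]$.

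Let $V$ be the span of the eigenfunctions of $U^*U$ with eigenvalues greater than $\tau^2$, and let $\Pi$ be the orthogonal projection onto $V$. Every $v\in V$ equals $U^*u$ for some $u$ with $\|u\|_J\le\|v\|/\tau$. With the entire function $F=u^{ft}$, this means

$$v^{ft}=\mu^{ft}F\ \text{ on }[-\omega,\omega],\qquad |F(z)|\le\sqrt{2a}\,\tau^{-1}\|v\|\,e^{a|\operatorname{Im}z|}. \tag{17}$$

We always use this continuous version of $v^{ft}$ on $[-\omega,\omega]$.

We claim that some unit vector $w\in W$ satisfies $\|\Pi w\|<\eta$. In Steps 2 and 3 we assume the contrary.

*Step 2: interpolation points.* Under this assumption, $\Pi W$ has an orthonormal basis $v_1,\dots,v_N$, and all singular values of the matrix $(\langle v_i,w_j\rangle)$ are at least $\eta$. Put

$$\mathbf v(t)=(v_i^{ft}(t))_{i\le N},\qquad \mathbf y(t)=\frac{\mathbf v(t)}{1+|\mathbf v(t)|}.$$

By Plancherel's identity, the $j$th column of the matrix is $\int_{I_j}\mathbf y(t)h_j(t)\,dt$, where $h_j=(2\pi)^{-1}(1+|\mathbf v|)\overline{w_j^{ft}}$. For large $\omega$,

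$$\int_{I_j}|h_j|\le\sqrt{\Delta/(2\pi)}+\sqrt N\le\eta\omega.$$

The determinant is multilinear in the columns, so

$$\eta^N\le(\eta\omega)^N\max_{s_j\in I_j}\big|\det(\mathbf y(s_1),\dots,\mathbf y(s_N))\big|.$$

Choose maximizing points $s_j$. Their determinant has modulus at least $\omega^{-N}$. In particular the $s_j$ are distinct and, by (17), $\mu^{ft}(s_j)\ne0$ for all $j$.

*Step 3: an entire function with too many zeros.* Let $e_j\le1$ be the distance of $\mathbf y(s_j)$ from the span of its predecessors. Then $\prod_je_j\ge\omega^{-N}$. The last $N/L$ indices have level one, so one of them, say $m$, satisfies $e_m\ge\omega^{-L}$.

Take a unit vector $\xi\in\mathbb C^N$ which is orthogonal to $\mathbf y(s_j)$ for $j<m$ and satisfies $|\langle\mathbf y(s_m),\xi\rangle|=e_m$. Let $F$ correspond to the unit vector $v=\sum_i\bar\xi_iv_i$ by (17). Since $0<|\mu^{ft}(s_j)|\le1$, we obtain

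$$|F(s_m)|\ge\omega^{-L},\qquad F(s_j)=0\ \text{ for all }j\text{ of level at least two}.$$

The $2d$ points of level $l$ lie within distance $(l+1)\Delta$ of $s_m$. Apply Lemma 3 to $F(s_m+\cdot)$, with $B=\omega/\sin\theta$ and the zeros of levels $2,\dots,L-1$. This gives

$$\omega^{-L}\le\sqrt{2a}\,\tau^{-1}e^{-\kappa_L\omega}.$$

As $\kappa_L>\kappa-\rho/2$, this is false for large $\omega$. The claim follows.

*Step 4: the function $g$.* Let $w$ be as in the claim, and put $v=w-\Pi w$. Then $1-\eta\le\|v\|\le1$, and $\|v\|_{\mathbb R\setminus S}\le2\eta$ by (16). Since $v\perp V$, we also have $\|p_v\|_J\le\tau$.

The real or the imaginary part of $v$ has norm at least $1/2$. Normalizing it gives a real $g\in\mathcal B$ with

$$\|g\|=1,\qquad\|g\|^2_{\mathbb R\setminus S}\le16\eta^2\le\rho,\qquad\|p_g\|_J\le2\tau.$$

It remains to pass to the supremum norm. We have $|p_g^{(r)}|\le\omega^{r+1/2}$ on $\mathbb R$. Take $r=\lceil\omega\max\{e^2a,\kappa+1\}\rceil$. On $J$, the Taylor polynomial $Q$ of $p_g$ at zero of degree $r-1$ differs from $p_g$ by at most $\omega^{1/2}(ea\omega/r)^r\le\tau$. Expansion in Legendre polynomials gives $\sup_J|Q|\le r(2a)^{-1/2}\|Q\|_J$. Hence, for large $\omega$,

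$$\sup_J|p_g|\le\text{const}\cdot\omega\tau\le e^{-(\kappa-\rho)\omega}.\qquad ■$$

**Lemma 5.** *If $g\in\mathcal G$ and $\sup g^2\le C_\varepsilon/2$, then, for every $\mu$ and $b>0$,*

$$R_n(\mu)\ge\Big(1-\sqrt{2n/C_\varepsilon}\,\sup_J|p_g|\Big)\|g\|_S^2.$$

**Proof.** Fix a design. Let $\delta_j'\sim\mu$ and $Z_j\sim N(0,1)$ be further independent variables, and put $\sigma_j^2=C_\varepsilon-\operatorname{var}g(X_j+\delta_j)\ge C_\varepsilon/2$. Combine the regression functions $\pm g$ with the errors

$$\varepsilon_j^\pm=\mp\big(g(X_j+\delta_j')-p_g(X_j)\big)+\sigma_jZ_j.$$

These errors are centred, independent of the $\delta_j$, and have variance exactly $C_\varepsilon$. The responses are

$$Y_j=\pm p_g(X_j)+\sigma_jZ_j\pm\big(g(X_j+\delta_j)-g(X_j+\delta_j')\big).$$

The last term is symmetric, so its distribution does not depend on the sign. The total variation distance $\mathrm{TV}$ between the two data distributions $P_\pm$ is therefore at most that between the two normal vectors. Thus

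$$\mathrm{TV}\le\Big(\sum_jp_g^2(X_j)/\sigma_j^2\Big)^{1/2}.$$

The maximal risk of any estimator is at least

$$\frac12\int\big(\|\hat g-g\|_S^2+\|\hat g+g\|_S^2\big)\min\{dP_+,dP_-\}\ge(1-\mathrm{TV})\|g\|_S^2, \tag{18}$$

which proves the lemma. ■

**Proof of Theorem 2.** Take $g$ from Proposition 1 with $\omega=\log n/(2(\kappa(b)-\rho))$. Put $\lambda^2=C_G(1+\omega^2)^{-\beta}$ and $g_n=\lambda g$. Then $g_n\in\mathcal G$ and, uniformly in $\mu$,

$$\sup g_n^2\le\lambda^2\omega\to0,\qquad\sqrt n\,\sup_J|p_{g_n}|\le\lambda\to0.$$

Lemma 5 gives $\inf_\mu R_n(\mu)\ge(1-o(1))(1-\rho)\lambda^2$. Now let $\rho\downarrow0$. ■

For binary responses, Theorem 1 applies to $Y_j-1/2$, since its proof uses only independence, means and bounded variances. Under $\pm g_n$, the responses are Bernoulli variables with parameters $1/2\pm p_{g_n}(X_j)$. The Kullback–Leibler divergence between the two samples is $O(\lambda^2)$, so (18) gives Theorem 2 as well.

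**Proof of Theorem 3.** *Upper bounds.* Assume Condition D. Split $J$ into $\lceil\sqrt n\rceil$ equal intervals, and estimate the projection of $p_g$ onto the corresponding step functions as in Lemma 1. The resulting estimator satisfies $E\|\hat p-p_g\|_J^2=O(n^{-1/2}\log n)$.

Choose $\hat g$ from a countable dense subset of $\mathcal G$ so that it minimizes $\|\hat p-p_{\hat g}\|_J$ up to $1/n$, and put $h=\hat g-g$. By Markov's inequality, $\|p_h\|_J\le n^{-1/8}$ outside an event of probability $O(n^{-1/4}\log n)$. Since $\|h\|^2\le4C_G$, we may disregard that event.

In both cases, $p_h$ is analytic and uniformly bounded on $|\operatorname{Im}z|\le s/2$. In particular it is uniformly Lipschitz on $\mathbb R$, which gives $\sup_J|p_h|\le\text{const}\cdot n^{-1/12}$. Consider the harmonic measure of $J$ in this strip slit along $J$. It is positive and tends to one at $J$. By Harnack's inequality along a chain of discs, it decays at most exponentially on the real axis. The two-constant theorem (see [13]) therefore provides $c_1,C_1>0$ with

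$$|p_h(x)|\le\text{const}\cdot\exp\big(-c_1e^{-C_1|x|}\log n\big),\qquad x\in\mathbb R. \tag{19}$$

Put $F(t)=\sinh(st)/(st)$ in case (a) and $F(t)=2\cosh(st)$ in case (b). Then $F$ is entire with $|F(t+iy)|\le2e^{s|t|}$. Define $h_1^{ft}=Fp_h^{ft}$. We have $h_1=h$ in case (a) and $h_1=h+\mu*p_h$ in case (b). In both cases, $|h_1^{ft}|\le2|h^{ft}|$.

For $\nu\ge1$, let $\varphi_\nu$ be the convolution of $1_{[-\nu,\nu]}$ with the $N(0,\nu)$-density, and put $\Psi^{ft}=\varphi_\nu F$. Since $0\le\varphi_\nu\le1$, and $1-\varphi_\nu(t)\le2e^{-\nu/8}$ for $|t|\le\nu/2$,

$$\|h_1-\Psi*p_h\|\le\text{const}\cdot\nu^{-\beta}.$$

Moreover, $|\varphi_\nu(t+iy)|\le e^{y^2/(2\nu)}\varphi_\nu(t)$. Shifting the inversion integral by $\pm i\nu$ gives $|\Psi(x)|\le e^{\nu(C_2-|x|)}$ for a constant $C_2>0$. Split the convolution at $|x|=C_2+1$ and use (19). For some $c_2>0$, this yields

$$\sup_S|\Psi*p_h|\le\text{const}\cdot\big(e^{C_2\nu}n^{-c_2}+e^{-\nu}\big).$$

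With $\nu=c_2\log n/(C_2+1)$, we obtain $\|h_1\|_S=O((\log n)^{-\beta})$. This settles case (a).

In case (b), put $D=(\log\log n)/(2C_1)$. Use (19) on $[-D,D]$ and the Cauchy–Schwarz inequality outside that interval. This gives

$$\sup_S|\mu*p_h|\le\text{const}\cdot\big(e^{-c_1\sqrt{\log n}}+D^{-3/2}\big),$$

and the upper bound follows.

*Lower bounds.* Case (a) is contained in Theorem 2. In case (b), let $p_0(z)=\exp(-\cosh(z/s))$. This function decays faster than exponentially in the strip $|\operatorname{Im}z|\le3s/2$. Hence $p_0^{ft}$ and each of its derivatives are $O(e^{-3s|t|/2})$.

Define $g_0^{ft}(t)=e^{s|t|}p_0^{ft}(t)$, so that $p_{g_0}=p_0$. Two integrations by parts give

$$g_0(x)=-\frac{s\,p_0^{ft}(0)}{\pi x^2}+o(x^{-2}),\qquad|x|\to\infty.$$

Now put $D=a+s\log(2\log n)$ and

$$g(x)=\lambda D^{-1/2}\int_D^{2D}g_0(x-u)\,du.$$

As $(1+t^2)^{\beta/2}g_0^{ft}(t)$ is bounded, we have $g\in\mathcal G$ for a small fixed $\lambda>0$. Furthermore, $\sup|g|\to0$ and $\sup_J|p_g|\le\lambda D^{1/2}/n$, while $|g|\ge\text{const}\cdot D^{-3/2}$ on $S$ for large $n$. Lemma 5 completes the proof. ■

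**Proof of Theorem 4.** (a) By rescaling, assume $C_\varepsilon=1$. Choose $\eta>0$ with $k^2(a+\eta)(1+\eta)<(1-\eta)b$, and put $\omega=C_3\log n$ for a large constant $C_3$.

Lemma 4, applied to $[-\omega,\omega]$, gives a real space $W$ of dimension at least $2(1-\eta)b\omega/\pi$ on which $\|w\|_S^2\ge\|w\|^2/2$. For a unit vector $w\in W$, put $G=\omega^{-1/2}w$, so that $|G|\le1$. Then $p_{G^r}$ is bounded by one on $\mathbb R$ and has exponential type at most $r\omega$. Hence $|p_{G^r}(z)|\le e^{r\omega|\operatorname{Im}z|}$.

For $r=1,3,\dots,2k-1$, we require that $p_{G^r}$ vanishes at all integer multiples of $\pi/((1+\eta)r\omega)$ in $[-a-\eta,a+\eta]$. The number of equations is at most

$$2k^2(a+\eta)(1+\eta)\omega/\pi+k,$$

which is less than $\dim W$ for large $n$. Each equation is continuous and odd in $w$. By the Borsuk–Ulam theorem, there is a solution with $\|w\|=1$.

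Let $x\in J$ be different from the prescribed zeros of $p_{G^r}$. Apply Lemma 3 to $p_{G^r}(x+\cdot)$, using the zeros within distance $\eta$, with $\theta=\pi/(2+2\eta)$ and $B=\eta/\sin\theta$. By (15), uniformly in $x$ and $\mu$,

$$|p_{G^r}(x)|\le\exp\Big(-r\omega\Big[\frac\eta\theta\log\cot\frac\theta2-o(1)\Big]\Big).$$

If $C_3$ is large enough, then $\sup_J|p_{G^r}|\le1/n$ for all odd $r<2k$.

We finish with a moment comparison, as is usual for normal mixtures (see [14]). Put $g=\lambda G$ with $\lambda=c_3n^{-1/(4k+2)}$ and $0<c_3\le1$. Then $\pm g\in\mathcal G$ for large $n$. In terms of the Hermite polynomials $H_r$, the densities of $Y_j$ under $\pm g$ are

$$f_\pm(y)=\phi(y)\sum_{r\ge0}\frac{(\pm\lambda)^rp_{G^r}(X_j)}{r!}H_r(y).$$

For $|u|\le1$ we have $\phi(y-u)+\phi(y+u)\ge\phi(y)$, so $f_++f_-\ge\phi$. Therefore

$$\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le\int\frac{(f_+-f_-)^2}{\phi}=4\sum_{r\text{ odd}}\frac{\lambda^{2r}p^2_{G^r}(X_j)}{r!}\le\text{const}\cdot\big(n^{-2}+\lambda^{4k+2}\big).$$

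Squared Hellinger distances are subadditive for product measures. For small $c_3$ and large $n$, the two samples thus have total variation distance at most $1/2$. By (18), $R_n^0(\mu)\ge\lambda^2/(4\omega)$, as claimed.

(b) Use an equidistant design. Let $m_r(x)$ be the $r$th moment of a response at $x\in J$, and put $D(x)=g(x-a)-g(x+a)$. Then

$$m_3-3m_1m_2+2m_1^3=\tfrac2{27}D^3,\qquad g(\cdot+a)=m_1-\tfrac13D,\qquad g(\cdot-a)=m_1+\tfrac23D.$$

The functions $m_1,m_2,m_3$ are polynomials in $g(\cdot\pm a)$, so their Sobolev norms of order $\beta$ on $J$ are uniformly bounded. The proof of Lemma 1 applies to the variables $Y_j^r$, with $1/n$ in place of $\log n/n$. Projection onto piecewise polynomials of degree $\lceil\beta\rceil$ on $N$ equal intervals therefore has MISE $O(N/n+N^{-2\beta})$.

Take $N\asymp n^{1/(2\beta+1)}$ and truncate the estimators at the known bounds for the $m_r$. This estimates $D^3$ with MISE $O(n^{-2\beta/(2\beta+1)})$. The real cube root satisfies $|u^{1/3}-v^{1/3}|\le2|u-v|^{1/3}$. By Jensen's inequality, we obtain the rate $n^{-2\beta/(6\beta+3)}$ for $D$ on $J$, and hence for $g$ on $[-2a,2a]$. ■

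## References

[1] J. Fan, Y. Truong, Nonparametric regression with errors in variables, Ann. Statist. 21 (1993) 1900–1925.

[2] J. Berkson, Are there two regressions? J. Amer. Statist. Assoc. 45 (1950) 164–180.

[3] A. Meister, Nonparametric Berkson regression under normal measurement error and bounded design, J. Multivariate Anal. 101 (2010) 1179–1189.

[4] A. Delaigle, P. Hall, P. Qiu, Nonparametric methods for solving the Berkson errors-in-variables problem, J. Roy. Statist. Soc. Ser. B 68 (2006) 201–220.

[5] R.J. Carroll, A. Delaigle, P. Hall, Nonparametric regression estimation from data contaminated by a mixture of Berkson and classical errors, J. Roy. Statist. Soc. Ser. B 69 (2007) 859–878.

[6] S.M. Schennach, Regressions with Berkson errors in covariates—a nonparametric approach, Ann. Statist. 41 (2013) 1642–1668.

[7] K. Proksch, N. Bissantz, H. Holzmann, Simultaneous inference for Berkson errors-in-variables regression under fixed design, arXiv:2009.00936.

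[8] X. Shen, N. Meinshausen, Engression: extrapolation through the lens of distributional regression, arXiv:2307.00835.

[9] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems, Ann. Statist. 19 (1991) 1257–1272.

[10] D. Slepian, Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case, Bell System Tech. J. 57 (1978) 1371–1430.

[11] B. Adcock, D. Huybrechs, J. Martín-Vaquero, On the numerical stability of Fourier extensions, Found. Comput. Math. 14 (2014) 635–687.

[12] H.J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, Acta Math. 117 (1967) 37–52.

[13] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

[14] Y. Wu, P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments, Ann. Statist. 48 (2020) 1981–2007.
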